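# Order-Optimal Pilot and Guard Overhead for Payload-Independent Delay Estimation in Asynchronous SCMA

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wheeler, Tripp and Natarajan estimate unknown delays in uplink sparse code multiple access (SCMA) by following each pilot with $D$ zeros, where $D$ is the maximum delay. This guard makes the estimate independent of the payload, but it forces the overhead above $D$. We determine the order of the overhead that payload independence requires. Each user sends one frame of a common length greater than $D$, delays are integers, and overhead symbols have fixed positions and values. The estimator must succeed for all complex payloads and all channel gains above a floor. For any fixed factor graph, noise level and error target, the least overhead is $\Theta(D^{1-1/m}(\log D)^{1/m})$ with Gaussian noise and $\Theta(D^{1-1/m})$ without. The integer $m$ is given by a combinatorial discrepancy of the graph. The lower bound covers every pilot placement and every estimator in this model, and the upper bound is attained by a sequence of small sparse recovery problems. In overloaded graphs with $\eta$ users on each resource element, $m$ lies between $\eta/2-O(\sqrt\eta)$ and $\lceil\eta/2\rceil$, and both ends occur.

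**Index Terms**—SCMA, delay estimation, guard interval, lower bounds, discrepancy

## I. Introduction

Machine-type networks carry short packets from many devices that are only coarsely synchronized. Sparse code multiple access (SCMA) [1] is a candidate for such networks, since it lets $J$ users share $K<J$ orthogonal resource elements (REs). Each user occupies a few REs, and the pattern of occupancy is called the factor graph. Before a standard SCMA decoder can run, the receiver has to learn the delay of every user.

Wheeler, Tripp and Natarajan [2] treat this as a sparse recovery problem. Each frame opens with $P$ pilot symbols and a guard of $D$ zeros, where $D$ is the maximum delay. The first $S=P+D$ received samples then contain no payload, and the LASSO is applied to them. The estimate is therefore unaffected by the codebook, the channel code and the data.

The theorem in [2] bounds the pilot length $P$. Most of the cost, however, can lie in the guard: it takes 42 of the 56 overhead symbols in the simulations of [2]. No improvement of the bound on $P$ brings $S$ below $D$. In this paper we ask how small $S$ can be if the overhead symbols may be placed anywhere in the frame, while the estimator must still work for every payload.

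### A. Related Work

The pilot bound of [2] follows Haupt *et al.* [3] and is quadratic in the sparsity. Nearly linear bounds for related random convolutions were obtained by Romberg and Neelamani [4] and by Krahmer, Mendelson and Rauhut [5]. The LASSO formulation comes from Applebaum *et al.* [6], where no payload follows the signature. These results concern the pilots alone.

Where delays must be absorbed, the usual provision is proportional to the maximum delay. An example is the cyclic prefix used by Chen *et al.* [7]. Recently, Romano *et al.* [8] characterized when a matched-pilot channel estimate is independent of the payload. Their placement rule separates pilots from data by the full delay spread.

The closest precedent for sublinear overhead concerns a single stream. Levenshtein [9] showed that on the order of $\sqrt n$ fixed symbols are necessary and sufficient to mark the boundaries of words of length $n$ whose other symbols are arbitrary. For several users, Shen *et al.* [10] derive decision rules for frame synchronization. Zhang *et al.* [11] study delay-detectable sequences for the collision channel, where the receiver observes channel activity. Another approach lets the training signal depend on the data [12], which falls outside the frame structure considered here. We know of no earlier determination of the overhead for superimposed users with arbitrary payloads.

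Two of our tools are borrowed. We place pilots on Singer difference sets [13], using the intersection property through which Alon, Bukh and Sudakov [14] construct small universal sets. Our averaging over delays is in the spirit of their counting bound. Our analysis of a single LASSO problem is the standard coherence argument, as in Tropp [15].

### B. Contributions

For the model of Section II (one frame per user, integer delays, fixed overhead symbols and arbitrary payloads), we obtain the following.

- We give lower and upper bounds on the overhead for every factor graph. They match in order for a fixed graph and noise level, and the exponent of $D$ is $1-1/m$ for an explicit graph parameter $m$ (Theorem 1). The bounds include noise, which the analysis of [2] leaves open.
- We show that the lower bound keeps this exponent for random Gaussian payloads, provided that the interfering users are strong enough (Theorem 2).
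- We estimate $m$ for SCMA graphs (Theorem 3). For the graphs of [2], the optimal overhead at fixed noise level and error target is $\Theta(\sqrt{D\log D})$.

Section II sets up the model. Section III describes the scheme and proves the bounds. Section IV evaluates them for specific graphs, and Section V discusses limitations.

## II. System Model

Throughout, intervals are sets of integers and logarithms are natural.

### A. Asynchronous SCMA Frames

Let $\Omega_k$ be the set of users on RE $k$, and let $\mathcal K_j\ne\emptyset$ be the set of REs of user $j$. Put $\eta=\max_k|\Omega_k|$ and $\nu=\max_j|\mathcal K_j|$.

On each RE $k\in\mathcal K_j$, user $j$ sends a frame $x_k^{(j)}[n]$, $n\in[0,F)$, and is silent for all other $n$. As in [2], $F>D$ and the receiver observes

$$
y_k[t]=\sum_{j\in\Omega_k}h_k^{(j)}x_k^{(j)}[t-d_j]+z_k[t],\qquad t\in[0,F+D). \tag{1}
$$

The delays $d_j\in[0,D]$ are unknown, and the noise is i.i.d. $\mathcal{CN}(0,\sigma^2)$ with $\sigma\geq0$. The gains are unknown and satisfy $|h_k^{(j)}|\ge1$.

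A *design with overhead $S$* chooses, for each $k$ and $j\in\Omega_k$, a set $A_k^{(j)}\subseteq[0,F)$ and fixed symbols $a_k^{(j)}[n]$, $n\in A_k^{(j)}$, such that

$$
|A_k^{(j)}|\le S,\qquad \sum_n|a_k^{(j)}[n]|^2\le S .
$$

These symbols may be zero, so both pilots and guards are counted. Every other position of the frame carries an arbitrary complex *payload* symbol. The frames of [2] have $A_k^{(j)}=[0,P+D)$.

Fix $\epsilon\in(0,1/2)$. An estimator is *reliable* if $\Pr(\hat d_j\ne d_j)\le\epsilon$ for every user $j$ and all delays, gains and payloads. Let $S^*$ be the least overhead of a design that has a reliable estimator.

### B. The Depth of a Factor Graph

Define the *depth* of the graph by

$$
m=1+\max_j\ \max_{(E,E')}\ \min_{k\in\mathcal K_j}\ \min\{|\Omega_k\cap E|,\ |\Omega_k\cap E'|\}, \tag{2}
$$

where $(E,E')$ ranges over the partitions of the users other than $j$ into two possibly empty sets.

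Think of $E$ as arriving before $j$ and of $E'$ as arriving after it. Early users cover the start of the frame of $j$, and late users cover its end. Thus $m-1$ is the largest number of interferers that can cover both ends of a frame on all of its REs at once.

## III. Proposed Approach

We replace the guard by short runs of pilots spread through the frame. The runs are arranged so that those of any $m-1$ users coincide somewhere within the preamble of the next user to arrive. The receiver then finds users in order of arrival, and repeats the process backward from the end of the transmission.

### A. Delay Estimation by Scanning

*Parameters.* Define a window length $\ell$ and a block length $L$ by

$$
\ell=\begin{cases}2\eta,&\sigma=0,\\ \big\lceil72(\eta^2+\sigma^2)\log(6\nu\eta D/\epsilon)\big\rceil,&\sigma>0,\end{cases}
\qquad L=(2\eta+1)\ell. \tag{3}
$$

The construction assumes $D\ge2L$. Put $\rho=(D/L)^{1/m}$.

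If $\rho\ge2$, let $Q$ be the power of two with $\rho/2<Q\le\rho$. Take a generator $\omega$ of $\mathbb F_{Q^m}^*$ and a nonzero $\mathbb F_Q$-linear map $\phi:\mathbb F_{Q^m}\to\mathbb F_Q$, and set

$$
B=\{b\in\mathbb Z:\phi(\omega^b)=0\},\qquad v=\frac{Q^m-1}{Q-1}.
$$

If $\rho<2$, set $B=\mathbb Z$ and $v=1$.

*Pilot positions.* Let $b_0=\lceil D/L\rceil+v$ and $U=[0,v)\cup(B\cap[0,b_0))$. Every user has the same overhead set $A$, given by

$$
A_0=\bigcup_{u\in U}[uL,(u+2)L),\qquad A=\big(A_0\cup(F-1-A_0)\big)\cap[0,F).
$$

*Pilot values.* Fix an RE, drop the index $k$, and label its users $0,1,\dots$ User $j$ is assigned a sequence $s^{(j)}[n]$, $n\in\mathbb Z$, of modulus one, and sends $s^{(j)}[n]$ at each $n\in A$. For $\sigma=0$ we use shifts of a chirp of Zadoff–Chu type [16]:

$$
s^{(j)}[n]=\exp\!\big(\mathrm i\pi(n-j(D+1))^2/M\big),\qquad M=\eta(D+1).
$$

For $\sigma>0$ we use sign sequences supplied by Lemma 4. The same $\eta$ sequences serve on every RE.

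*Window decoder.* Divide each block $I_b=[bL,(b+1)L)$, $b\in[0,b_0)$, into $2\eta+1$ windows of length $\ell$. For a given window, let $\mathbf w$ be the received vector. Let $\mathbf T$ have one column $\ell^{-1/2}(s^{(j)}[t-d])_t$ for each user $j$ and each $d\in[0,D]$, where $t$ runs over the window. As in [2], $\mathbf T$ is a concatenation of Toeplitz matrices.

For $\sigma>0$, the decoder reports the pairs $(j,d)$ in the support of a minimizer of

$$
\tfrac12\|\mathbf T\mathbf q-\mathbf w\|_2^2+\lambda\|\mathbf q\|_1,\qquad\lambda=\sqrt\ell/2. \tag{4}
$$

For $\sigma=0$, it reports the support of a solution of $\mathbf T\mathbf q=\mathbf w$ with at most $\eta$ nonzero entries, if there is one.

**Algorithm 1: Forward scan on one RE**

1. Start with an empty set $\mathcal L$ of pairs $(j,d)$.
2. For $b=0,\dots,b_0-1$, *examine* $I_b$ if $|\mathcal L|<m$ and $b-\lceil d/L\rceil\in B$ for every $(j,d)\in\mathcal L$. To examine $I_b$:
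   - run the window decoder on its $2\eta+1$ windows;
   - add to $\mathcal L$ each pair $(j,d)$ that is reported at least $\eta+1$ times and satisfies $I_b\subseteq[d,d+F)$.
3. Return $\mathcal L$.

The reversed signal $y[F+D-1-t]$ again has the form (1). Its delays are $D-d_j$, its pilots are $s^{(j)}[F-1-n]$, and its overhead set is still $A$. The *backward scan* is Algorithm 1 applied to this signal. The receiver runs both scans on every RE and reads the delay of user $j$ from any list in which $j$ appears.

### B. Theoretical Results

The upper bound has three steps. We count the overhead, show that the decoder succeeds on windows free of payload and frame boundaries, and show that every examined block has a majority of such windows. For the lower bound, we show that under suitable random delays almost every pilot of some user collides with a payload symbol, which can cancel it.

**Lemma 1** ([13], [14]). *Given at most $m-1$ integers $c_i$, any $v$ consecutive integers include a $b$ with $b-c_i\in B$ for all $i$. If $\rho\ge2$, any $v$ consecutive integers include fewer than $v/Q$ elements of $B$.*

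*Proof.* The case $\rho<2$ is trivial. Otherwise $\omega^v$ generates $\mathbb F_Q^*$, so $v$ consecutive powers of $\omega$ represent each one-dimensional $\mathbb F_Q$-subspace exactly once. The at most $m-1$ linear equations $\phi(\omega^{-c_i}\xi)=0$ have a nonzero solution $\xi$, which gives the first claim. The kernel of $\phi$ contains $(Q^{m-1}-1)/(Q-1)<v/Q$ one-dimensional subspaces, which gives the second. ∎

**Lemma 2.** *We have $(v+1)L\le D$, $\ b_0L\le2D$, and $|A|\le16D^{1-1/m}L^{1/m}$.*

*Proof.* If $\rho\ge2$, then $(v+1)L\le2Q^{m-1}L\le Q^mL\le D$. If $\rho<2$, then $(v+1)L=2L\le D$. In both cases $b_0L\le D+(v+1)L\le2D$.

Suppose $\rho\ge2$. By Lemma 1, $[v,b_0)$ contains at most $(D/L+v)/Q$ elements of $B$. Hence

$$
|A_0|\le(v+1)L+\frac{2(D+vL)}{Q}\le4Q^{m-1}L+\frac{2D}Q\le\frac{8D}\rho .
$$

If $\rho<2$, then $|A_0|=(b_0+1)L\le3D\le8D/\rho$. Finally, $|A|\le2|A_0|$. ∎

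**Lemma 3** (cf. [15]). *Let $\mathbf T$ have unit columns whose pairwise inner products have modulus at most $1/(4\eta)$. Let $\mathbf w=\mathbf T\mathbf q+\mathbf z$, where $\mathbf q$ has support $\Gamma$ with $|\Gamma|\le\eta$. If $|q_i|\ge2\lambda$ on $\Gamma$ and $\|\mathbf T^*\mathbf z\|_\infty\le\lambda/3$, then (4) has a unique minimizer, and its support is $\Gamma$.*

*Proof.* The Gram matrix $\mathbf G=\mathbf T_\Gamma^*\mathbf T_\Gamma$ satisfies $\|\mathbf G-\mathbf I\|_{\infty\to\infty}\le1/4$, so $\|\mathbf G^{-1}\|_{\infty\to\infty}\le4/3$. Let $\hat{\mathbf q}$ minimize (4) among vectors supported in $\Gamma$. Optimality gives $\|\mathbf T_\Gamma^*(\mathbf w-\mathbf T\hat{\mathbf q})\|_\infty\le\lambda$, and so

$$
\|\mathbf q-\hat{\mathbf q}\|_\infty\le\tfrac43\big(\lambda+\tfrac\lambda3\big)=\tfrac{16}9\lambda<2\lambda .
$$

Thus $\hat{\mathbf q}$ has support $\Gamma$. For a column $\mathbf t$ outside $\Gamma$,

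$$
|\mathbf t^*(\mathbf w-\mathbf T\hat{\mathbf q})|\le\tfrac14\cdot\tfrac{16}9\lambda+\tfrac\lambda3<\lambda,
$$

so $\hat{\mathbf q}$ is a global minimizer. All minimizers have the same residual, by strict convexity of the squared norm. The strict inequality then forces them to vanish outside $\Gamma$, and invertibility of $\mathbf G$ gives uniqueness. ∎

Call a window *clean* if, for each user $j$ on the RE, it is either disjoint from $[d_j,d_j+F)$ or contained in $A+d_j$. The decoder is *correct* on such a window if it reports exactly the pairs $(j,d_j)$ of the users whose frames contain the window.

**Lemma 4.** *The pilots can be fixed so that the following holds for all delays, gains and payloads. For each user, with probability at least $1-\epsilon$, the decoder is correct on all clean windows of both scans on all REs of that user. For $\sigma=0$ it is always correct on clean windows.*

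*Proof.* On a clean window, $\mathbf w=\mathbf T\mathbf q+\mathbf z$. Here $\mathbf q$ has the entry $\sqrt\ell\,h^{(j)}$ at $(j,d_j)$ for each user present, and is zero elsewhere.

Let $\sigma=0$. With $c=d+j(D+1)$, we have

$$
s^{(j)}[t-d]=e^{\mathrm i\pi t^2/M}\,e^{-2\pi\mathrm i tc/M}\,e^{\mathrm i\pi c^2/M}.
$$

Distinct pairs $(j,d)$ give distinct $c\in[0,M)$. Up to scaling and reordering of rows and columns, $\mathbf T$ is therefore a Vandermonde matrix with $2\eta$ rows and distinct nodes, in both scans. Any $2\eta$ columns are independent. So $\mathbf q$ is the only $\eta$-sparse solution, and Prony's method finds it.

Let $\sigma>0$, and draw the $\eta$ sequences as independent uniform signs. By Lemma 2, the columns used in one scan direction are normalized pilot segments whose first index lies in $[-D,2D)$. The two directions together give at most $9\eta^2D^2$ pairs of distinct segments to control.

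For such a pair, join two sign variables by an edge if they are multiplied in the inner product. The resulting graph is a union of disjoint paths, so the $\ell$ products are independent uniform signs. By Hoeffding's inequality and (3), the coherence hypothesis of Lemma 3 fails somewhere with probability at most

$$
18\eta^2D^2e^{-\ell/(32\eta^2)}\le\tfrac12 .
$$

Fix sequences for which it holds everywhere.

The nonzero entries of $\mathbf q$ have modulus at least $\sqrt\ell=2\lambda$. For a unit column $\mathbf t$, we have $\Pr(|\mathbf t^*\mathbf z|>\lambda/3)=e^{-\ell/(36\sigma^2)}$. Each RE has at most $4D/\ell$ windows over both scans, whether examined or not. So at most $4\nu\eta D(D+1)/\ell\le\nu\eta D^2$ columns concern a given user. By (3), $\nu\eta D^2e^{-\ell/(36\sigma^2)}\le\epsilon$. A union bound and Lemma 3 finish the proof. ∎

**Lemma 5.** *Suppose the decoder is correct on all clean windows. Then Algorithm 1 returns only true pairs $(j,d_j)$. It returns the pair of every user $j$ for which at most $m-1$ users on the RE have a strictly smaller delay.*

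*Proof.* Put $c_j=\lceil d_j/L\rceil$, so that $c_j\le b$ exactly when $d_j\le bL$. We prove by induction that, after each examined block $I_b$,

$$
\mathcal L=\{(j,d_j):c_j\le b\}. \tag{5}
$$

Suppose that steps $0,\dots,b-1$ are complete, where $b\le b_0$. Suppose also that (5) has held so far and that $|\mathcal L|<m$. We claim that

$$
c_j>b-v\quad\text{for every unlisted user } j. \tag{6}
$$

Otherwise $[c_j,c_j+v)\subseteq[0,b)$. By Lemma 1, this interval contains a $b'$ that passes the test of step 2 for the current list. The list at step $b'$ was a subset of the current one, so $I_{b'}$ was examined. By (5), $j$ was then listed, a contradiction.

Now suppose that $I_b$ is examined. For every user,

$$
I_b-d_j\subseteq[(b-c_j)L,\ (b-c_j+2)L).
$$

There are three cases.

- If $j$ is listed, then $b-c_j\in B\cap[0,b_0)$, so $I_b-d_j\subseteq A_0$.
- If $j$ is unlisted and $c_j\le b$, then $b-c_j\in[0,v)$ by (6). Hence $I_b-d_j\subseteq[0,(v+1)L)\subseteq A$, using Lemma 2 and $D<F$.
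- If $c_j>b$, then $d_j>bL$. So $I_b$ meets the frame of $j$ only in positions from $[0,L)\subseteq A$.

Thus no payload symbol falls in $I_b$. A window of $I_b$ can fail to be clean only by straddling the start or the end of a frame. Since $F>L$, each user causes this in at most one window. Hence at most $\eta$ windows are not clean, and at least $\eta+1$ are clean.

Any pair that is added has been reported by a clean window, so it is a true pair. It also has $d_j\le bL$. Conversely, an unlisted user with $c_j\le b$ has $I_b$ inside its frame and is reported by every clean window, so it is added. This proves (5).

If the final list has fewer than $m$ pairs, apply (6) with $b=b_0$. An unlisted user would have $c_j>\lceil D/L\rceil$, so all users are listed. If the final list has at least $m$ pairs, then by (5) every unlisted user has at least $m$ strictly earlier users. ∎

We turn to the lower bound. Consider any design with overhead $S\ge1$, and let $D\ge5$. Put $R=\lfloor(D+1)/3\rfloor$, so that $R\ge\max\{2,D/4\}$.

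Fix $j$ and $(E,E')$ attaining the maximum in (2). Draw the delays of the other users independently, uniformly from $[0,R)$ for users in $E$ and from $[2R,3R)$ for users in $E'$. We restrict $d_j$ to $[R,2R)$, so the frame of $j$ lies in $[R,2R+F-1)$. Call a sample $(k,t)$ *exposed* if no user other than $j$ has a payload position there. This property does not depend on $d_j$.

**Lemma 6.** *For $k\in\mathcal K_j$ and $t\in[R,2R+F-1)$, the sample $(k,t)$ is exposed with probability at most $p=(S/R)^{m-1}$.*

*Proof.* If $t<F$, then $t-d_i\in[0,F)$ for every $i\in E$ and every possible $d_i$. If $t\ge F$, the same holds for every $i\in E'$, since $2R\le d_i\le D<F$. By (2), there are in either case $m-1$ fixed users on RE $k$, other than $j$, whose frames always contain $t$. Exposure requires $t-d_i\in A_k^{(i)}$ for each of them. These events are independent, and each has probability at most $S/R$. ∎

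We also use the inequalities of Fano and of Bretagnolle and Huber, in the following form.

**Lemma 7** ([17, Ch. 2]). *Suppose a test identifies each of the laws $\mathbb P_1,\dots,\mathbb P_R$ with error probability at most $\epsilon$. Then, for any law $\mathbb P_0$ and any two distinct $a,b\in[1,R]$,*

$$
\frac1R\sum_{i=1}^R\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\ge(1-\epsilon)\log R-\log2,\qquad \mathrm{KL}(\mathbb P_a\|\mathbb P_b)\ge\log\frac1{4\epsilon}.
$$

We can now state the main result.

**Theorem 1.** *In the model of Section II, let the graph have depth $m$ and let $F>D\ge5$. Put*

$$
\Lambda=\max\Big\{\frac12,\ \frac{\sigma^2}{10}\log\frac D{64\epsilon}\Big\}.
$$

*(a) We have*

$$
S^*\ge(D/4)^{1-1/m}(\Lambda/\nu)^{1/m}.
$$

*This remains true if all gains equal 1 and no payload symbol exceeds the largest pilot symbol in modulus.*

*(b) If $D\ge2L$, with $L$ as in (3), then*

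$$
S^*\le16\,D^{1-1/m}L^{1/m}.
$$

*The estimator solves at most $4D/\ell$ sparse recovery problems per RE, each of size at most $\ell\times\eta(D+1)$. It makes no errors when $\sigma=0$.*

*Proof.* (a) Take a design with overhead $S$ and a reliable estimator. Then $S\ge1$, since otherwise all users could be silent. Use the setting of Lemma 6, and put

$$
W=\nu Sp=\nu S^m/R^{m-1}.
$$

Since $R\ge D/4$, it suffices to show that $W\ge\Lambda$.

For $d\in[R,2R)$, let $N_d$ count the overhead symbols of user $j$ that land on exposed samples when $d_j=d$. Let $\mathbf u_d$ be the signal consisting of just those symbols. By Lemma 6, $\mathbb E N_d\le W$ and $\mathbb E\|\mathbf u_d\|_2^2\le W$.

Set all gains to 1, and choose the payloads as follows. Whenever an overhead symbol of $j$ lands on a sample that is not exposed, one other user with a payload position there sends its negative. All remaining payload symbols are zero. The observation is then

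$$
\mathbf y=\mathbf y_0+\mathbf u_d+\mathbf z,
$$

where $\mathbf y_0$ consists of the overhead symbols of the other users and does not depend on $d$.

Suppose $W<1/2$. Fix the other delays so that the average of $N_d$ over $d$ is below $1/2$. Then more than $R/2\ge1$ values of $d$ have $\mathbf u_d=\mathbf 0$. Two delays thus give the same law, contradicting $\epsilon<1/2$. Hence $W\ge1/2$.

Now let $\sigma>0$. Fix the other delays so that the average of $\|\mathbf u_d\|_2^2$ is at most $W$. The divergence between $\mathcal{CN}(\boldsymbol\mu,\sigma^2\mathbf I)$ and $\mathcal{CN}(\boldsymbol\mu',\sigma^2\mathbf I)$ is $\|\boldsymbol\mu-\boldsymbol\mu'\|_2^2/\sigma^2$. The first part of Lemma 7, with $\mathbb P_0$ centered at $\mathbf y_0$, gives

$$
2W/\sigma^2\ge\log(R/4).
$$

More than $R/2$ values of $d$ have $\|\mathbf u_d\|_2^2\le2W$. Any two of them satisfy $\|\mathbf u_d-\mathbf u_{d'}\|_2^2\le8W$, so the second part gives

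$$
8W/\sigma^2\ge\log(1/(4\epsilon)).
$$

Adding the two inequalities yields $10W/\sigma^2\ge\log(R/(16\epsilon))\ge\log(D/(64\epsilon))$.

(b) Use the design of Section III-A. Its pilots have modulus one, so its overhead is $|A|$, which Lemma 2 bounds. Fix a user $j$ and assume the event of Lemma 4. Let $E$ be the set of users with delay smaller than $d_j$, and let $E'$ consist of the remaining users other than $j$.

By (2), some $k\in\mathcal K_j$ has $|\Omega_k\cap E|\le m-1$ or $|\Omega_k\cap E'|\le m-1$. By Lemma 5, user $j$ is listed by the forward scan on RE $k$ in the first case, and by the backward scan in the second. No scan on an RE of $j$ lists a false pair, so $\hat d_j=d_j$. The bound on the number of windows follows from $b_0L\le2D$. ∎

For a fixed graph and fixed $\sigma$ and $\epsilon$, the hypothesis $D\ge2L$ holds for all large $D$. Theorem 1 then gives, uniformly in $F>D$,

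$$
S^*=\begin{cases}\Theta\big(D^{1-1/m}\big),&\sigma=0,\\ \Theta\big(D^{1-1/m}(\log D)^{1/m}\big),&\sigma>0.\end{cases}
$$

More generally, whenever $\sigma\ge1$ and $D\ge2L$,

$$
S^*=\Theta\Big(D^{1-1/m}\big(\sigma^2\log(D/\epsilon)\big)^{1/m}\Big), \tag{7}
$$

with constants depending only on $\eta$ and $\nu$.

The same proof gives the cost of deciding early. Suppose that $F\ge2D$ and that the estimator may use only the samples $t<F$. Then Theorem 1 holds with $m$ replaced by $\max_j\min_{k\in\mathcal K_j}|\Omega_k|$. For (a), take a maximizing $j$ and put all other users in $E$, since only the first case of Lemma 6 arises. For (b), the forward scan suffices, and it reads only samples $t<2D$.

The payloads in the proof of (a) were chosen to cancel pilots. The next result shows that random payloads force the same exponent when the interferers are strong.

**Theorem 2.** *Let $F>D\ge5$, $\sigma>0$ and $\epsilon<1/4$, and let $j$ attain the maximum in (2). Consider a design with overhead $S\ge1$ and i.i.d. $\mathcal{CN}(0,1)$ payload symbols. Let the gains be known, and equal to $1$ for user $j$ and $\sqrt\kappa>0$ for all others. If some estimator has $\Pr(\hat d_j\ne d_j)\le\epsilon$ for all delays, then*

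$$
S\ge\min\big\{\kappa\theta,\ (D/4)^{1-1/m}(\sigma^2\theta)^{1/m}\big\},\qquad\theta=\frac1{16\nu}\log\frac1{4\epsilon}.
$$

*Proof.* Draw the other delays as in Lemma 6, and compare $d_j=R$ with $d_j=R+1$. Given all delays, the samples are independent complex Gaussians.

Let $V$ be the variance that the noise and the other users contribute to a sample. It equals $\sigma^2$ if the sample is exposed, and is at least $\kappa$ otherwise. So $\mathbb E[1/V]\le p/\sigma^2+1/\kappa$ at every sample that user $j$ can affect.

Under each hypothesis the total variance is $V$ or $V+1$. Let $\Delta$ be the difference of the two means, and let $\chi\in\{0,1\}$ indicate whether the two variances differ. Since $x-1-\log x\le1/V$ for $x=(1+1/V)^{\pm1}$, the sample contributes at most $(|\Delta|^2+\chi)/V$ to the divergence.

On each RE of $j$ we have $\sum_t|\Delta|^2\le4S$ and $\sum_t\chi\le2S+2\le4S$. For some choice of the other delays, the total divergence is therefore at most $8\nu S(p/\sigma^2+1/\kappa)$. By Lemma 7 it is at least $16\nu\theta$. Hence $S\ge\kappa\theta$ or $Sp\ge\sigma^2\theta$, and the claim follows. ∎

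## IV. Results for SCMA Factor Graphs

We now suppose that every RE has exactly $\eta$ users. The *discrepancy* of a family of sets is the minimum, over assignments of signs $\pm1$ to the points, of the largest absolute sum over a set of the family. Let $\Delta_j$ be the discrepancy of $\{\Omega_k\setminus\{j\}:k\in\mathcal K_j\}$. Since $\min\{a,b\}=(a+b-|a-b|)/2$, definition (2) becomes

$$
m=\tfrac12\big(\eta+1-\min_j\Delta_j\big). \tag{8}
$$

We use Spencer's theorem [18]: any family of $n$ finite sets has discrepancy at most $C\sqrt n$, for an absolute constant $C$.

**Theorem 3.** *For graphs with exactly $\eta$ users on each RE, the following hold.*

*(a) If some user occupies at most two REs, or no two of its REs share another user, then $m=\lceil\eta/2\rceil$. No graph has larger depth.*

*(b) If $J>K$, then $m\ge\eta/2-(C/2)\sqrt{\eta K/J}$. If also $\eta\ge3$, then $m\ge2$.*

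*(c) For each $\eta=3\cdot2^{r-1}$ with $r\ge2$, some graph with $J/K>3/2$ has $m\le\eta/2-\sqrt\eta/15+1$.*

*Proof.* (a) Disjoint sets have discrepancy at most 1. The same holds for any two sets $X$ and $Y$. Indeed, give $X\cap Y$ a sum in $\{0,1\}$, and give each of $X\setminus Y$ and $Y\setminus X$ a sum in $\{-1,0\}$. Every $\Delta_j$ has the parity of $\eta-1$, so (8) gives both claims.

(b) Counting incidences, some user occupies at most $\eta K/J<\eta$ REs. Spencer's theorem and (8) give the first claim. If $\eta=3$, part (a) applies to this user. If $\eta\ge4$, random signs are constant on one of its sets with probability at most $(\eta-1)2^{2-\eta}<1$. So some partition splits all of its sets, and $m\ge2$.

(c) Let $N=2^r$. Place three users at each point of $\mathbb F_2^r$, and let the REs be the affine hyperplanes. Then $J=3N$, $K=2(N-1)$ and $\eta=3N/2$.

By symmetry, consider a user $j$ at the origin. Take signs attaining $\Delta_j$, and let $f(x)$ be the sum of the signs of the other users at $x$. Then $|f(0)|\le2$, and $|f(x)|\ge1$ for $x\ne0$.

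Put $\hat f(a)=\sum_xf(x)(-1)^{a\cdot x}$. For $a\ne0$, the sum of $f$ over the hyperplane $a^\perp$ is $(\hat f(0)+\hat f(a))/2$. Hence $|\hat f(0)+\hat f(a)|\le2\Delta_j$. By Fourier inversion,

$$
\sum_{a\ne0}\big(\hat f(0)+\hat f(a)\big)=(N-2)\hat f(0)+Nf(0).
$$

As $N\ge4$, this gives $|\hat f(0)|\le3\Delta_j+4$, and so $|\hat f(a)|\le5\Delta_j+4$ for all $a$. Parseval's identity now yields

$$
(5\Delta_j+4)^2\ge\sum_xf(x)^2\ge N-1\ge\eta/2 .
$$

Substituting into (8) proves the claim. ∎

The graphs of [2] have $\eta=3$ and $\nu=2$, so $m=2$. Their optimal overhead is $\Theta(\sqrt{D\log D})$ at fixed $\sigma>0$ and $\epsilon$. Without noise, Theorem 1 gives

$$
\sqrt D/4\le S^*\le104\sqrt D\qquad\text{for }D\ge84 .
$$

By (b), no overloaded graph with three users per RE has a better order. Without overloading the cost can be much lower. Take $J=K=4$, with each RE omitting one user. The sets of each user form a triangle, which has discrepancy 2. Hence $m=1$, and the optimal overhead in noise is $\Theta(\log D)$.

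Finally, consider overloaded graphs with $\nu\le\eta$, and let $\sigma\ge1$ and $D\ge2L$. The two bounds of Theorem 1 differ by a factor of at most $64(\nu L/\Lambda)^{1/m}$. Here $\nu L/\Lambda$ is bounded by a polynomial in $\eta$, while $m=\Omega(\eta)$ by (b). So (7) holds with absolute constants on this class. In particular, an overhead proportional to $D$, as spent in [2], is necessary on this class precisely when $\eta=\Omega(\log(D/\Lambda))$.

## V. Conclusion

We have determined the order of the fixed overhead needed to estimate SCMA delays for arbitrary payloads. On every fixed graph it is sublinear in the maximum delay, and on every overloaded graph with $\eta\ge3$ users on each RE it is at least of order $\sqrt D$. The exponent is set by a discrepancy of the factor graph, which gives a further criterion for choosing that graph.

The results have several limits. The constants are not optimized, and we claim no gain at the value $D=42$ simulated in [2]. The lower bounds do not cover receivers that exploit a finite codebook, or training signals that depend on the data as in [12]. Fractional delays and back-to-back frames are also outside the model. The last case removes the frame edges on which both scans rely, so we expect it to have a different exponent.
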